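# Understanding the Precision Needed to Reach Minima at Infinity in Neural Networks and PINNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a sigmoid or tanh network often approaches its infimum only as the weights diverge. This has been proposed as a reason why machine precision limits the accuracy of Physics-Informed Neural Networks (PINNs). We prove that, for representation, logarithmic precision is always enough. Every architecture has one enlargement, independent of the accuracy $\varepsilon$, that reproduces its networks up to error $\varepsilon$, outside a set of measure $\varepsilon$, with weights of $O(\log(1/\varepsilon))$ bits. The bound is uniform over all real weights for which the output has $L^1$ norm at most $1/\varepsilon$. Hence $p$-bit weights come within $2^{-cp}$ of the original infimum for every bounded target, and an exponential rate is the best possible. Under a polynomial bound on the derivatives, the approximation holds everywhere, includes derivatives, and preserves the PINN loss. The enlargement has $2L+3$ hidden layers in place of $L$. Its width is finite but not explicit.

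## 1 Introduction

Sigmoid and tanh networks are the usual trial functions of PINNs (Raissi et al., 2019). Unlike a finite element space, the set of functions computed by such a network is not closed (Girosi and Poggio, 1990; Petersen et al., 2021). The best fit may exist only as a limit of networks whose weights diverge. Wang et al. (2024) put this forward as one reason for the poor accuracy of PINNs on Cauchy problems with shocks. For one neuron fitting a step on a grid of spacing $\Delta x$, they found that $p$-bit gradients underflow at an error of order $(\Delta x/p)^{1/2}$. Behind their calculation lies a question that depends on neither the optimizer nor the grid: how much approximation power is lost when the weights must fit in $p$ bits?

This paper answers the question for every architecture, provided that it may be enlarged once. Given the input dimension $d$, the depth $L$ and the width $N$, there are a width $K$ and a constant $c>0$ such that, for all large $p$ and all targets with $|\phi|\le1$,
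$$
\min_{\substack{g:\ \text{depth }2L+3,\ \text{width }K\\ p\text{-bit weights}}}\|g-\phi\|_{L^2}\ \le\ \inf_{\substack{f:\ \text{depth }L,\ \text{width }N\\ \text{real weights}}}\|f-\phi\|_{L^2}+2^{-cp}.
$$

The difficulty is uniformity. One fixed network can simply be rounded, but here $f$ may depend on $p$, and its weights may be arbitrarily larger than $2^p$. Clipping them does not work. For example, $\sigma(e^{aW}\sigma(-Wx)-1)$ develops a jump at $x=a>0$ as $W\to\infty$, and clipping moves that jump. Deeper networks can also amplify cancellations that are invisible at any polynomial scale. We turn a sequence of supposed counterexamples into one network with infinite weights, show that only finitely many scales matter at a typical input, and remove those scales one at a time.

The contributions are as follows.

- We show that a network with arbitrary weights agrees, away from a thin set, with boundedly many formulas whose constants have polynomial size. Formulas of the same kind decide which one applies (Theorems 2 and 4).
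- We deduce the inequality above and show that the worst-case loss due to precision is $2^{-\Theta(p)}$ (Theorem 6).
- We extend the approximation to Sobolev norms with no exceptional set (Theorem 7). For PINNs, $O(\log(\Lambda/\varepsilon))$ bits match the loss of every network whose $C^3$ norm is at most $\Lambda$ (Corollary 8).

## 2 Related Work

**Minima at infinity.** Gori et al. (1998) identified limits of networks of fixed size, and Bioli et al. (2026) describe such limits for one hidden tanh layer. Petersen et al. (2021) proved non-closedness for general architectures, and Kranz et al. (2025) proved divergence of gradient flows. Zuazua (2026) and Fernández (2026) study escaping parameters in neural PDE solvers. These works explain why weights diverge. Our concern is a bound on the weights that holds uniformly over the whole image set.

**The size and precision of weights.** Polynomially bounded weights are a common hypothesis in approximation theory (Bölcskei et al., 2019). Constructions for smooth targets achieve them with networks that grow as $\varepsilon\to0$ (De Ryck et al., 2021). For ReLU networks, large weights can be traded for a depth that depends on their size (Elbrächter et al., 2021). The closest precedent is Maass (1997), who replaced arbitrary real weights by short rational ones for piecewise polynomial activations on discrete inputs. For sigmoids, the VC bounds of Karpinski and Macintyre (1997) give small $\varepsilon$-nets but do not bound their weights. Li et al. (2026) study sigmoid circuits on Boolean inputs, and Grohs and Trödler (2026) give limits on learning tanh networks at finite precision. To our knowledge, no uniform polynomial weight bound at a size independent of $\varepsilon$ was known for deep sigmoid networks.

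**Sources of the method.** Expansion in the largest scale first is the principle of exp-log asymptotics (Richardson et al., 1996). Van der Hoeven (1998) treats parameters by case distinctions on signs. Our use of logarithmic derivatives follows Ax (1971) and Rosenlicht (1976). Lemma 3 is a form of the classical division and differentiation argument (see Khovanskii, 1991). Lu et al. (2021) used translates to repair a network on a small exceptional region.

## 3 The Structure of Networks with Arbitrary Weights

This section proves the main technical result, Theorem 4. We first simplify a network near one typical input and then glue the local simplifications together.

### 3.1 Problem formulation

Let $\sigma(\lambda)=1/(1+e^{-\lambda})$, $D=[0,1]^d$ and $D'=[-1,2]^d$. Since $\tanh\lambda=2\sigma(2\lambda)-1$, it is enough to treat $\sigma$. Let $\mathcal N(L,N)$ be the set of functions computed by fully connected sigmoid networks with at most $L$ hidden layers of width $N$ and an affine output. Let $\mathcal N_p(L,N)$ be the finite subset in which every weight and bias belongs to $2^{-p}\mathbb Z\cap[-2^p,2^p]$.

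A *circuit* of size $K$, depth $m$ and height $W$ is built from the coordinates and constants in $[-W,W]$ by at most $K$ operations $+,\times,\sigma$, with $\sigma$ nested at most $m$ deep.

*Definable* means first-order definable from $+,\times,<,\exp$, with parameters. We use four known results.

- **(F1)** The real exponential field is o-minimal (Wilkie, 1996). Consequently, the boundary of a definable set has empty interior, only finitely many level sets of a definable function have interior, and definable families have finite VC dimension (van den Dries, 1998).
- **(F2)** In an elementary extension of this field, let $\mathbb K$ be the definable closure of finitely many elements with respect to $+,\times,<$ and $\exp|_{[0,1]}$ only. Then $\mathbb K$ is real closed and contains $e^a$ whenever $a\in\mathbb K$ and $|a|\le1$. Its natural value group is finite-dimensional over $\mathbb Q$, so it has only finitely many convex subrings (Wilkie, 1996; van den Dries, 1997).
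- **(F3)** For a definable family of sets $Z\subset\mathbb R^d$ with empty interior, the $\delta$-neighborhood of $Z$ meets any cube of side $r\ge\delta$ in measure $O(\delta r^{d-1})$. The constant depends only on the family (Yomdin and Comte, 2004).
- **(F4)** If a family of sets has finite VC dimension and each member has probability at least $a>0$, then some finite set meets every member. Its size is bounded in terms of $a$ and the VC dimension (Haussler and Welzl, 1987).

### 3.2 Generic inputs

Let $M$ be the ultrapower of the real exponential field by a nonprincipal ultrafilter on $\mathbb N$. A first-order statement holds in $M$ exactly when it holds for almost all indices (Łoś's theorem). A definable set covered by countably many definable sets is covered by finitely many of them (saturation). When we work in $M$, the cubes $D$ and $D'$ are taken in $M^d$. All counts and rational exponents are ordinary finite ones.

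Fix a positive infinitesimal $\delta$ and a countable elementary substructure $M_0\ni\delta$. Set
$$
\mathcal O=\{a:|a|\le\delta^{-k}\text{ for some }k\in\mathbb N\},\qquad
\mathfrak m=\{a:|a|\le\delta^{k}\text{ for all }k\in\mathbb N\}.
$$
The units of the ring $\mathcal O$ are the elements of $\mathcal O\setminus\mathfrak m$. Call $z\in D$ *generic* if its sup-norm distance to every $M_0$-definable set with empty interior exceeds $\delta$.

**Lemma 1.** Let $z$ be generic, and let $F$ be $M_0$-definable and $C^1$ near $z$.

(a) Every $M_0$-definable set that contains $z$ contains $z+[-\delta,\delta]^d$.

(b) If $|F(z)|\le a$ with $a\in M_0$, then $|\partial_iF(z)|\le a/\delta$.

(c) If $F(z)\in\mathfrak m$, then $|\partial_iF(z)|\le|F(z)|^{1/2}$. If $F(z)$ is a unit of $\mathcal O$, then $|\partial_iF(z)/F(z)|\le k\delta^{-1}\log(1/\delta)$ for some $k\in\mathbb N$.

(d) If $\nabla F(z)=0$, then $F(z)\in M_0$.

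**Proof.** (a) By (F1), the cube misses the boundary of the set.

(b) Otherwise (a) gives $|F|\le a$ and $|\partial_iF|>a/\delta$ along a segment of length $2\delta$. This contradicts the mean value theorem.

(c) If $F(z)=0$, then $F$ vanishes near $z$ by (a). Otherwise, apply (b) to $|F|^{1/2}$ with $a=\delta/2$. For the second claim, apply (b) to $\log|F|$.

(d) By (a), $F$ is constant near $z$. By (F1), its value lies in a finite $M_0$-definable set, and hence in $M_0$. ∎

### 3.3 Removing large weights one scale at a time

Fix a generic point $z$. A *tower* of depth $m$ is a chain of rings of functions on $M^d$ of the form
$$
R_0=\mathbf k[x_1,\dots,x_d],\qquad R_l=R_{l-1}\big[y,\ y^{-1},\ (1+y)^{-1}:\ y\in Y_l\big],\quad 1\le l\le m.
$$
Here $\mathbf k$ is a subfield of $M_0$, and $Y_l$ is a finite set of functions $ce^g$ with $0<c\in M_0$ and $g\in R_{l-1}$. Each $R_l$ is closed under differentiation.

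Let $\mathcal E_m$ be the union of all such rings $R_m$, and put $\mathcal E_{-1}=M_0$. Each $\mathcal E_m$ is a countable ring, and $\mathcal E_L$ contains every network of depth at most $L$ with weights in $M_0$. A nonzero element of $\mathcal E_m$ does not vanish at $z$. Indeed, it would otherwise vanish on a cube, and the identity theorem for real analytic functions transfers to $M$.

Call a tower *tame* if each of its nonzero elements has a value at $z$ that is a unit of $\mathcal O$. Let $X$ be the set of $x\in D$ at which every nonzero element of every tame tower of depth at most $L$ takes a unit value with the same sign as at $z$. In particular, $z\in X$.

**Theorem 2.** Let $0\le m\le L$ and $0\ne b\in\mathcal E_m$. There are $\gamma\in\mathcal E_{m-1}$ and a nonzero element $P$ of a tame tower of depth $m$ such that
$$
b(x)\in e^{\gamma(x)}P(x)(1+\mathfrak m)\qquad\text{for all }x\in X. \tag{1}
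$$
If $b(z)$ is a unit of $\mathcal O$, one can take $\gamma=0$. In particular, every element of $\mathcal E_m$ has constant sign on $X$.

**Proof.** We use induction on $m$, so elements of $\mathcal E_{m-1}$ have constant sign on $X$. For $m=0$ this is trivial.

*Step 1: the scales.* Put $b$ in a tower whose field $\mathbf k$ is finitely generated. Let $\mathbb K$ be the field of (F2) generated by the generators of $\mathbf k$, the coordinates of $z$, and the values $y(z)$. List its convex subrings from $\mathcal O\cap\mathbb K$ upwards:
$$
\mathcal O\cap\mathbb K=O_0\subsetneq O_1\subsetneq\dots\subsetneq\mathbb K.
$$
A tower has *rank at most $j$* if its nonzero elements have values at $z$ that are units of $O_j$. The list is finite, so our tower has finite rank. We prove the conclusion for all nonzero elements of all towers of depth $m$ and rank at most $j$, by a second induction on $j$. Towers of rank $0$ are tame, which settles $j=0$.

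Let $R$ have rank at most $j$, where $j\ge1$. Choose $0<W\in O_j\setminus O_{j-1}$ and define
$$
v(a)=\sup\{\alpha\in\mathbb Q:|a|\le W^{-\alpha}\}\in[-\infty,\infty].
$$
Within $\mathbb K$ we have $O_j=\{v>-\infty\}$ and $O_{j-1}=\{v\ge0\}$, because no convex subring lies strictly between them. Also, $v(a)>0$ implies $a\in\mathfrak m$. Write $a\approx a'$ when $v(a-a')>0$, and write $v(F)$ for $v(F(z))$.

Until the last paragraph of the proof, assume that we can take $W=\omega(z)$ for some $\omega\in\exp(\mathcal E_{m-1})$. For a function $F$ on $X$, define
$$
\nu(F)=\sup\{\alpha\in\mathbb Q:|F|\le\omega^{-\alpha}\text{ on }X\}\le v(F).
$$
Constancy of signs in $\mathcal E_{m-1}$ shows that $\omega>\delta^{-k}$ on $X$ for every $k$, and that
$$
\nu(e^\gamma)=v(e^\gamma)\qquad\text{for }\gamma\in\mathcal E_{m-1}. \tag{2}
$$
Put $\mathcal C=M_0\cap O_j$. By (2), $\nu=v$ on $\mathcal C$.

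*Step 2: subfields of $O_{j-1}$.* On the nonzero elements of such a subfield, $v=0$. Call a subring of $\mathcal E_m$ *small* if it is closed under differentiation and its values at $z$ lie in a subfield of $O_{j-1}$. We need three facts.

**(A)** Let $\mathbf k_1\subset O_{j-1}$ be a field and $u\in O_{j-1}$. The real closure $\tilde{\mathbf k}_1$ of $\mathbf k_1$ in $\mathbb K$ lies in $O_{j-1}$. Either $u\approx a$ for some $a\in\tilde{\mathbf k}_1$, or $\mathbf k_1(u)\subset O_{j-1}$.

The first claim holds because the roots of a monic polynomial are bounded in terms of its coefficients. For the second, suppose that no such $a$ exists. Every nonzero polynomial in $u$ is then a product of a constant, factors $u-a$, and factors $(u-a)^2+a'^2$ with $a'\ne0$. All of these have $v=0$.

**(B)** Let $w$ be $M_0$-definable and $C^1$ near $z$. If $w(z)\approx1$ and all $\partial_iw(z)/w(z)$ lie in a subfield of $O_{j-1}$, then $w(z)\in M_0$.

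Indeed, Lemma 1(c) applied to $w-1$ shows that these logarithmic derivatives have $v>0$. They therefore vanish, and Lemma 1(d) applies.

**(C)** Let $A$ be small, and let $u=ce^h$ with $0<c\in M_0$ and $h\in A$. Suppose that $u(z)$ is a unit of $O_{j-1}$. Then there is $c'\in\mathcal C$ with $c'\approx1$ such that, for $y'=u/c'$, the ring $A[y',y'^{-1},(1+y')^{-1}]$ is small.

To prove this, let $\mathbf k_1$ be the field generated by the values of $A$ at $z$. If $\mathbf k_1(u(z))\subset O_{j-1}$, take $c'=1$. Otherwise (A) gives $u(z)\approx a\in\tilde{\mathbf k}_1$. The number $a$ is a simple root of a polynomial whose coefficients are values of elements of $A$. Thus $a=F(z)$ for an $M_0$-definable function $F$ that is $C^1$ near $z$. Implicit differentiation gives $\partial_iF(z)\in\tilde{\mathbf k}_1$. The logarithmic derivatives of $u/F$ are $\partial_ih-\partial_iF/F$, so (B) shows that $c'=u(z)/a$ lies in $M_0$. Then $y'(z)=a$, and all values of the new ring lie in $\tilde{\mathbf k}_1$. This proves (C).

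Let $\mathbf k'$ be a maximal subfield of $M_0\cap O_{j-1}$. By (A) and maximality, it is real closed, and every element of $M_0\cap O_{j-1}$ is $\approx$ to an element of $\mathbf k'$. The ring $R'_0=\mathbf k'[x_1,\dots,x_d]$ is small. For if a nonzero polynomial had $v>0$, then by Lemma 1(c) so would all its derivatives, one of which is a nonzero constant of $\mathbf k'$. The same argument shows that $\mathbb Q[x_1,\dots,x_d]$ is tame.

*Step 3: leading terms.* We will build a small tower $R'$ over $R'_0$ and a multiplicative group $T$ of functions $ce^g$, with $0<c\in M_0$ and $g\in R'$. The group will be closed under rational powers, its values at $z$ will be units of $O_j$, and it will satisfy
$$
v(t)\notin v(\mathcal C)\qquad\text{for }1\ne t\in T. \tag{3}
$$

At any stage, let $\mathcal A$ be the ring generated by $\mathcal C$, $T$ and $R'$. By (2), all generators of $R'$ have $\nu\ge0$, so $\nu\ge0$ on $R'$ and $\nu>-\infty$ on $\mathcal A$. Let $\overline{\mathcal A}$ be the ring of functions $F$ on $X$ with $\sup_{G\in\mathcal A}\nu(F-G)=\infty$. By Taylor's formula,
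$$
\rho\in\overline{\mathcal A},\ \ \nu(\rho)>0\quad\Longrightarrow\quad e^\rho,\ (1+\rho)^{-1}\in\overline{\mathcal A}. \tag{4}
$$

Every $G\in\mathcal A$ is a finite sum $\sum_{t,i}c_{t,i}\,t\,r_i$, where $c_{t,i}\in\mathcal C$ and $r_0=1,r_1,\dots\in R'$ are linearly independent over $\mathbf k'$. Suppose that $\mu=\min v(c_{t,i}t)$ is finite. By (3), the minimum is attained for a single $t$. Let $c$ be the absolute value of a coefficient that attains it, and replace each $c_{t,i}/c$ by the element of $\mathbf k'$ to which it is $\approx$. This gives
$$
G=ct\,(r+\rho),\qquad v(G)=v(ct)=\mu,\qquad\nu(\rho)>0. \tag{5}
$$
Here $r$ is a nonzero $\mathbf k'$-combination of those $r_i$ for which $c_{t,i}\ne0$.

*Step 4: construction of $R'$ and $T$.* We arrange that $R_l\subset\overline{\mathcal A}$ after stage $l$, and that the exponents occurring in $T$ then lie in $R'_{l-1}$. At stage $0$, take $T=\{1\}$. This works because $\mathbf k\subset\mathcal C$.

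At the start of stage $l$, consider any $y=ce^g\in Y_l$. We claim that
$$
g=a+g'+\rho,\qquad a\in\mathcal C,\quad g'\in R'_{l-1},\quad\nu(\rho)>0. \tag{6}
$$
Choose $G\in\mathcal A$ with $\nu(g-G)>0$, expand it as in Step 3, and let $a=c_{1,0}$ be its constant term. If all other terms have $v\ge0$, those with $v=0$ have $t=1$. Replacing their coefficients by elements of $\mathbf k'$ gives (6).

Otherwise (5) gives $G-a=c_1t(r+\rho_1)$ with $v(c_1t)<0$. Since $v(y)$ is finite, $|g(z)+\log c|$ is at most an integer multiple of $\log W$, and so has $v\ge0$. It follows that $w=-c_1tr/(a+\log c)$ satisfies $w(z)\approx1$. Fact (B) now gives $t(z)r(z)\in\mathcal C$. By (3), $t=1$. Then $\mathbf k'(r(z))\subset M_0\cap O_{j-1}$, so $r(z)\in\mathbf k'$ by maximality. The function $r-r(z)$ vanishes at $z$, hence identically. This is impossible, because $r$ is a nonzero combination of the $r_i$ with $i\ne0$. The claim follows.

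Having obtained (6) for all $y\in Y_l$, we process them in turn. Put $y_0=ye^{-\rho}=ce^ae^{g'}$. Since $\rho(z)\in\mathbb K$ is infinitesimal, $y_0(z)\in\mathbb K$ and $v(y_0)=v(y)$. There are two cases.

- If $v(y_0)\notin v(\mathcal C)+v(T)$, adjoin the rational powers of $y_0$ to $T$. The finite values in $v(\mathcal C)+v(T)$ form a $\mathbb Q$-vector space, so (3) is preserved.
- Otherwise write $y_0=c_2tu$ with $0<c_2\in\mathcal C$, $t\in T$ and $v(u)=0$. Take $c_2=t=1$ if $v(y)=0$. The exponent of $u$ lies in $R'_{l-1}$. Apply (C), and add the resulting $y'$ to level $l$ of $R'$.

In both cases $y^{\pm1}\in\overline{\mathcal A}$ by (4). If $v(y)\ne0$, apply (2) and (4) to $y$ or $y^{-1}$ to get $(1+y)^{-1}\in\overline{\mathcal A}$. If $v(y)=0$, then $\nu(y-y')>0$, and we use
$$
\frac1{1+y}=\frac1{1+y'}\Big(1+\frac{y-y'}{1+y'}\Big)^{-1}.
$$
This completes stage $l$.

*Step 5: conclusion.* Let $0\ne b\in R_m$. Its value $v(b)$ is finite, so we can choose $G\in\mathcal A$ with $\nu(b-G)>v(b)$. Then (2) and (5) give
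$$
b=ct\,(r+\rho),\qquad ct\in\exp(\mathcal E_{m-1}),\quad0\ne r\in R'_m,\quad\nu(\rho)>0. \tag{7}
$$
The tower $R'$ has rank at most $j-1$. By the induction on $j$, we have $r\in e^{\gamma'}P(1+\mathfrak m)$ on $X$. Since $v(r)=v(P)=0$, (2) gives $\nu(e^{-\gamma'})=0$. Hence $\rho/r\in\mathfrak m$ on $X$, which proves (1).

If $b(z)$ is a unit of $\mathcal O$, then $t=1$ and $v(c)=0$. Replacing $c$ by an element of $\mathbf k'$ and absorbing it into $r$, we get $b=r+\rho$. Now $r(z)$ is a unit of $\mathcal O$, so we may take $\gamma'=0$, and hence $\gamma=0$.

Finally, suppose that no $\omega$ as in Step 1 exists. Run the argument up to (7) with $X$ replaced by $\{z\}$ and $\omega$ by the constant $W$. Then (2) is trivial. In (7) we must have $v(ct)=0$, since otherwise $ct$ or $1/(ct)$ could have served as $\omega$. Thus $v(b)=0$ for every nonzero $b\in R_m$. So $R$ already has rank at most $j-1$, and the induction applies. ∎

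### 3.4 Gluing the local formulas

To preserve derivatives, the cutoffs that join the formulas should vary on a scale close to $\delta$. The next lemma reduces this requirement to finitely many conditions.

Call a finite set $\mathcal F\subset\mathcal E_L\setminus\{0\}$ *closed* if every $\partial_iF/F$ with $F\in\mathcal F$ is an integer combination of functions $\Psi$ with two properties: $\Psi$ is a Laurent monomial in the members of $\mathcal F$, and $\Psi=\partial_i\Phi/\Phi$ for another such monomial $\Phi$. Finite unions of closed sets are closed.

**Lemma 3.** Every nonzero element of a tower belongs to a closed subset of that tower.

**Proof.** For a polynomial, take all its nonzero derivatives, including itself. Now adjoin one generator $y=ce^g$ at a time to a ring $A\ni g$ for which the claim holds. The element $y$, together with closed sets containing the nonzero $\partial_ig$, forms a closed set.

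For $F=\sum_ka_ky^k$ with $a_k\in A$, use induction on the number of terms. Choose $a_l\ne0$ and put $\Phi=F/(a_ly^l)$. Then
$$
\frac{\partial_iF}{F}=\frac{\partial_i\Phi}{\Phi}+\frac{\partial_ia_l}{a_l}+l\,\frac{\partial_iy}{y},\qquad
\frac{\partial_i\Phi}{\Phi}=\frac{F_i}{a_lF},
$$
where $F_i=a_l\partial_iF-(\partial_ia_l+la_l\partial_ig)F$ has fewer terms. Hence $F$, together with closed sets for $y$, $a_l$ and the nonzero $F_i$, forms a closed set.

A general element has the form $F(1+y)^{-k}$. Adding a Laurent monomial in the members of a closed set keeps it closed, which finishes the proof. ∎

We now return to real networks.

**Theorem 4.** Fix $d,L,N$, integers $s\ge0$ and $n\ge1$, and $\eta\in(0,1)$. There is $K$ with the following property. For every $0<\delta<1/K$ and every $f\in\mathcal N(L,N)$ with $\|f\|_{L^1(D)}\le1/\delta$, there is a $C^s$ function $S:\mathbb R^d\to[0,1]$, supported in $D$, such that:

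(i) $|\partial^\beta S|\le\delta^{-|\beta|-\eta}$ for $|\beta|\le s$, and $\|Sf\|_{C^s}\le\delta^{-d-s-3}$.

(ii) Each of $S$ and $Sf$ is within $\delta^n$, in $C^s(D')$, of a circuit of size $K$, depth $L+1$ and height $\delta^{-K}$.

(iii) $S=1$ on $D$ outside a set of measure at most $K\delta$.

(iv) There is a set $H\subset[-K\delta,K\delta]^d$ with at most $K$ elements such that, for every $x\in D$, some $h\in H$ has $S(x+kh)=1$ for $k=1,\dots,s+1$.

**Proof.** We may assume that $\eta$ is rational. Suppose that each choice $K=j$ fails, with witnesses $f_j$ and $\delta_j<1/j$. These define a network $f$ over $M$ and an infinitesimal $\delta$. Choose $M_0$ to contain $\delta$ and the weights, so that $f\in\mathcal E_L$. In Steps 1 to 3, fix a generic point $z$.

*Step 1: a local formula.* We have $|f(z)|\le\delta^{-d-1}$. Otherwise Lemma 1(a) gives a cube of side $2\delta$ in $D$ on which $|f|>\delta^{-d-1}$, contradicting the $L^1$ bound for almost all $j$. Lemma 1(b) then bounds the derivatives of $f$ at $z$.

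Theorem 2 provides an element $P$ of a tame tower with $f(z)-P(z)\in\mathfrak m$. We take $P=0$ if $f(z)\in\mathfrak m$. By Lemma 1(c), all derivatives of $f-P$ at $z$ lie in $\mathfrak m$. Since elements of $\mathcal E_L$ have constant sign on $X$, the inequalities
$$
|\partial^\beta f|\le\delta^{-d-1-|\beta|},\qquad|\partial^\beta(f-P)|\le\delta^{n+s+2}\qquad(|\beta|\le s) \tag{8}
$$
hold throughout $X$.

The set $X$ contains the intersection of the countably many sets $\{x\in D:\delta\le F(x)/F(z)\le1/\delta\}$, where $F$ ranges over the nonzero elements of tame towers of depth at most $L$. By saturation, finitely many of these conditions already imply (8). Apply Lemma 3 in each tower involved. We obtain a closed set $\mathcal F$ of elements of tame towers that contains these finitely many $F$, the functions $x_i$ and $1-x_i$, and all generators $y^{\pm1}$ of the towers involved, including the tower of $P$.

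*Step 2: a local cutoff.* Let $\kappa\in(0,1/4)$ be rational. Multiply each $F\in\mathcal F$ by a sign and a rational power of $\delta$ to obtain $\tilde F$ with $\tilde F(z)\in[\delta^\kappa,\delta^{-\kappa}]$. Define
$$
U=\bigcap_{F\in\mathcal F}\{\delta^\kappa\le\tilde F\le\delta^{-\kappa}\},\qquad
V=\bigcap_{F\in\mathcal F}\{\delta^{3\kappa}\le\tilde F\le\delta^{-3\kappa}\}.
$$
Then $z\in U\subset V\subset D$, and (8) holds on $V$.

Consider the finitely many monomials $\Psi$ that witness the closedness of $\mathcal F$. Each is a logarithmic derivative, so $|\Psi(z)|\le\delta^{-1-\kappa}$ by Lemma 1(c). Each is also a monomial in $\mathcal F$, so $|\Psi|\le\delta^{-1-O(\kappa)}$ on $V$. By closedness, $\partial^\beta F/F$ is a homogeneous integer polynomial of degree $|\beta|$ in these monomials. Therefore
$$
|\partial^\beta\tilde F|\le\delta^{-|\beta|-O(\kappa)}\quad\text{on }V\qquad(|\beta|\le s), \tag{9}
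$$
where the implied constant depends only on $\mathcal F$ and $s$.

Put
$$
\chi(\lambda)=\sigma(\delta^{-3\kappa}\lambda-\delta^{-\kappa})\,\sigma(\delta^{-\kappa}-\delta^\kappa\lambda).
$$
Using piecewise polynomial cutoffs, modify $\sigma$ to a definable $C^s$ function with values in $[0,1]$ that equals $0$ below $-\delta^{-\kappa}/2$ and $1$ above $\delta^{-\kappa}/2$. The tails of $\sigma$ decay exponentially, so the change can be made with $C^s$ norm in $\mathfrak m$. Let $\chi_0$ be the corresponding modification of $\chi$, and set $\psi=\prod_{F\in\mathcal F}\chi_0(\tilde F)$. Then $\psi=1$ on $U$, and $\psi$ is supported in $V$. By (9), we can fix $\kappa$ so small that
$$
|\partial^\beta\psi|\le\delta^{-|\beta|-\eta/(s+1)}\qquad(|\beta|\le s). \tag{10}
$$

*Step 3: circuits for $\psi$ and $\psi P$.* Call a function *approximable* if, for every $k$, it is within $\delta^k$ in $C^s(D')$ of a circuit of depth $L+1$ with constants in $\mathcal O$. Such circuits have $C^s(D')$ norm in $\mathcal O$, so the approximable functions form a ring.

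A generator $y=ce^g$ of a tame tower has $\log c=\log y(z)-g(z)\in\mathcal O$. Thus $P$ and the $\tilde F$ are formulas in $+,\times,\sigma,\exp$ with constants in $\mathcal O$. Their exponential gates are the generators $y^{\pm1}$, and $(1+y)^{-1}=\sigma(-g-\log c)$. Replace every exponential by
$$
A\,\sigma(\lambda-\log A)=\frac{e^\lambda}{1+e^\lambda/A},\qquad A=\delta^{-k},
$$
and call the resulting circuits $P^\flat$ and $\tilde F^\flat$. Put $\psi^\flat=\prod_F\chi(\tilde F^\flat)$. At a point of $D'$ there are two possibilities.

- Every exponential gate $F$ satisfies $\tilde F\le1/\delta$. Then all intermediate values and derivatives are bounded by a power of $1/\delta$ that does not depend on $k$. The replacement changes an exponential and its derivatives by $O(e^{2\lambda}/A)$. So for large $k$, the functions $\psi^\flat-\psi$ and $\psi^\flat P^\flat-\psi P$, with their derivatives, are below any prescribed power of $\delta$.
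- Some exponential gate has $\tilde F>1/\delta$. Choose one of lowest level. Its exponent is still computed accurately, so $\tilde F^\flat\ge1/(3\delta)$ for large $k$. Then $\chi(\tilde F^\flat)$ and its derivatives lie in $\mathfrak m$. The same follows for $\psi^\flat$ and $\psi^\flat P^\flat$, while $\psi$ vanishes near the point.

Hence $\psi$ and $\psi P$ are approximable.

*Step 4: a finite cover.* The sets $U$ are $M_0$-definable, so only countably many arise as $z$ varies. They cover $D$ together with the closed $\delta$-neighborhoods of the $M_0$-definable sets with empty interior. By saturation, finitely many sets $U_i$ cover $D$ outside the $\delta$-neighborhood $B$ of one definable set with empty interior. Let $\psi_i$ and $P_i$ be the associated functions, and define
$$
w_i=\psi_i\prod_{l<i}(1-\psi_l),\qquad S=\sum_iw_i=1-\prod_i(1-\psi_i).
$$
Then $S=1$ on $D\setminus B$, and (8) and (10) give (i). They also show that $Sf-\sum_iw_iP_i$ has $C^s$ norm $O(\delta^{n+1})$. Both $S$ and $\sum_iw_iP_i$ are approximable, which gives (ii) for some finite $K$.

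These statements are first-order. They therefore hold for $f_j$ and $\delta_j$ for almost all $j$, with a fixed $K$ and with sets $B_j$ from a fixed definable family. Property (iii) follows from (F3).

For (iv), choose $h$ uniformly in $[-K_1\delta_j,K_1\delta_j]^d$. For $x\in D$ and large $j$, all points $x+kh$ with $1\le k\le s+1$ lie in $D$ with probability at least $2^{-d}$. By (F3), one of them lies in $B_j$ with probability $O(1/K_1)$. For a large fixed $K_1$, the set of admissible $h$ thus has probability at least $2^{-d-1}$. These sets form a definable family, so (F1) and (F4) give a set $H$ of bounded size that meets all of them.

One constant $K$ now works for almost all $j$, contradicting the choice of $f_j$. ∎

The proof uses only that $f$ is a formula of bounded size in $\mathcal E_L$. The original network may therefore also contain SiLU, Gaussian or product units.

## 4 The Precision Gap of Neural Networks

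We now convert the circuits into networks and derive the bounds on precision, first for values and then for derivatives.

### 4.1 From circuits to networks

The following construction is standard (Pinkus, 1999; De Ryck et al., 2021).

**Lemma 5.** Given $d,K,m,s$, there is $K'$ with the following property. For $0<\varepsilon\le1/2$ and $p\ge K'\log_2(1/\varepsilon)$, every circuit of size $K$, depth $m$ and height $1/\varepsilon$ is within $\varepsilon$, in $C^s(D)$, of a network in $\mathcal N_p(2m+1,K')$.

**Proof.** All intermediate values of the circuit, and their derivatives up to order $s$, are $\varepsilon^{-O(1)}$. Choose $a$ with $\sigma^{(k)}(a)\ne0$. For $0<h\le1$,
$$
\frac1{h^k\sigma^{(k)}(a)}\sum_{i=0}^k(-1)^{k-i}\binom ki\sigma(a+ih\lambda)=\lambda^k+O\big(h(1+|\lambda|)^{k+1}\big),
$$
and the same error bound holds for the first $s$ derivatives. Every monomial is a fixed combination of powers of linear forms. So one hidden layer of bounded width computes any of the required polynomials to accuracy $\varepsilon^{k'}$, for any fixed $k'$, with weights $\varepsilon^{-O(1)}$.

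Alternate $m+1$ such layers with $m$ layers for the $\sigma$ gates, carrying earlier values along as polynomials of degree one. Errors are amplified by at most $\varepsilon^{-O(1)}$, so a fixed $k'$ suffices. Finally, on this range of weights the map from weights to $C^s(D)$ has Lipschitz constant $\varepsilon^{-O(1)}$. Rounding to $O(\log(1/\varepsilon))$ bits therefore changes the network by at most $\varepsilon/2$. ∎

### 4.2 Reachable infinity

**Theorem 6.** Given $d,L,N\ge1$, there is $K$ such that the following hold for all $0<\varepsilon\le1/2$ and $p\ge K\log_2(1/\varepsilon)$.

(a) For every $f\in\mathcal N(L,N)$ with $\|f\|_{L^1(D)}\le1/\varepsilon$, some $g\in\mathcal N_p(2L+3,K)$ satisfies $|g-f|\le\varepsilon$ on $D$ outside a set of measure at most $\varepsilon$.

(b) For every measurable $\phi:D\to[-1,1]$,
$$
\min_{g\in\mathcal N_p(2L+3,K)}\|g-\phi\|_{L^2(D)}\le\inf_{f\in\mathcal N(L,N)}\|f-\phi\|_{L^2(D)}+\varepsilon.
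$$

(c) If $\phi$ is the indicator of $\{x_1>1/2\}$, the infimum in (b) is zero and the minimum is at least $\frac18(K2^p)^{-L-2}$.

**Proof.** Apply Theorem 4 with $s=0$, $n=1$ and $\delta=c\varepsilon^2$, where $c$ is a small constant. The set $\{S\ne1\}\cap D$ has measure at most $\varepsilon^2/4$. Lemma 5 gives a network $g$ of the required form with $|g-Sf|\le\varepsilon/2$ on $D$. This proves (a).

For (b), only networks with $\|f-\phi\|_{L^2}\le2$ matter, and these satisfy $\|f\|_{L^1}\le3\le1/\delta$. Since $|Sf-\phi|\le|f-\phi|+(1-S)$, we get $\|g-\phi\|_{L^2}\le\|f-\phi\|_{L^2}+\varepsilon$. Take the infimum over $f$.

For (c), the neurons $\sigma(W(x_1-1/2))$ converge to $\phi$ in $L^2$. On the other hand, every $g\in\mathcal N_p(2L+3,K)$ is Lipschitz in $x_1$ with constant $\Lambda=(K2^p)^{2L+4}$. On each line parallel to the first axis, $|g-\phi|\ge1/4$ on an interval of length $1/(4\Lambda)$ next to $x_1=1/2$. Hence $\|g-\phi\|_{L^2}\ge\frac18\Lambda^{-1/2}$. ∎

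Parts (b) and (c) show that the worst-case excess error at $p$ bits is $2^{-\Theta(p)}$. This does not conflict with the calculation of Wang et al. (2024), which concerns gradient descent on a fixed grid. It shows that a floor of order $p^{-1/2}$ cannot be explained by what the enlarged network is able to represent.

### 4.3 Derivatives and the PINN loss

A residual loss is sensitive to the exceptional set in Theorem 6(a). We remove that set by extrapolating from nearby points.

**Theorem 7.** Given $d,L,N$, an integer $s\ge0$ and $\eta\in(0,1)$, there is $K$ with the following property. Let $0<\varepsilon\le1/2$, $p\ge K\log_2(1/\varepsilon)$, and $f\in\mathcal N(L,N)$ with $\|f\|_{L^1(D)}\le1/\varepsilon$. Then some $g\in\mathcal N_p(2L+3,K)$ satisfies
$$
\|g-f\|_{W^{s,q}(D)}\le\varepsilon+K\varepsilon^{-\eta}\|f-u\|_{W^{s,q}(D)}+\varepsilon\|u\|_{W^{s+1,q}(D)}
$$
for all $1\le q\le\infty$ and all $u\in W^{s+1,q}(D)$.

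**Proof.** Apply Theorem 4 with $n=d+3s+5$, with $\eta'=\eta/(2s+1)$ in place of $\eta$, and with $\delta=c\varepsilon^2$. The implied constants below do not depend on the small constant $c$. Order the set $H$, write $\tau_hF=F(\cdot+h)$, and put
$$
S_h=\prod_{k=1}^{s+1}\tau_{kh}S,\qquad w_h=S_h\prod_{h'<h}(1-S_{h'}).
$$
By (iv), $\sum_hw_h=1$ on $D$. By (i), $|\partial^\alpha w_h|\lesssim\delta^{-|\alpha|-s\eta'}$ for $|\alpha|\le s$. On $D$, define
$$
g_0=\sum_hw_h\sum_{k=1}^{s+1}(-1)^{k+1}\binom{s+1}{k}\tau_{kh}f\ =\ f-\sum_hw_h(I-\tau_h)^{s+1}f.
$$

The weight $w_h$ contains the factor $\tau_{kh}S$. Hence $g_0$ is a polynomial in translates of $S$ and $Sf$, linear in the latter. Substitute the circuits from (ii). By (i), this changes $g_0$ by $O(\delta^{n-2s-(d+s+3)})=O(\delta^2)$ in $C^s(D)$. The result is a circuit of bounded size, depth $L+1$ and height $\delta^{-O(1)}$. Lemma 5 gives a network $g$ with $\|g-g_0\|_{W^{s,q}}\le\varepsilon$ for every $q$.

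It remains to estimate $g_0-f$. If $x\in D$ lies in the support of $w_h$, then the segment from $x$ to $x+(s+1)h$ lies in $D$. On the set of such $x$, the fundamental theorem of calculus gives
$$
\|(I-\tau_h)^{s+1}F\|_{L^q}\lesssim\delta^k\|F\|_{W^{k,q}(D)},\qquad0\le k\le s+1.
$$
For $|\beta|\le s$, Leibniz's rule expresses $\partial^\beta(g_0-f)$ through the terms $\partial^\alpha w_h\cdot(I-\tau_h)^{s+1}\partial^{\beta-\alpha}f$. Write $f=(f-u)+u$. Use $k=|\alpha|$ for the first part and $k=|\alpha|+1$ for the second. This yields
$$
\|g_0-f\|_{W^{s,q}}\lesssim\delta^{-s\eta'}\big(\|f-u\|_{W^{s,q}}+\delta\|u\|_{W^{s+1,q}}\big).
$$
Since $2s\eta'\le\eta$ and $\delta^{1-s\eta'}\le c^{1/2}\varepsilon$, the theorem follows by fixing $c$ small and then $K$ large. ∎

Two choices of $u$ are useful.

- *The network itself.* If $\|f\|_{W^{s+1,q}}\le\Lambda$ with $\Lambda\ge1$, take $u=f$ and replace $\varepsilon$ by $\varepsilon/(2\Lambda)$. Then $O(\log(\Lambda/\varepsilon))$ bits give error $\varepsilon$ in $W^{s,q}$, however large the original weights are.
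- *The true solution.* If $u\in W^{s+1,q}$ is fixed and some real-weight network approximates it to a small error $\varepsilon$ in $W^{s,q}$, then $O(\log(1/\varepsilon))$ bits give error $O(\varepsilon^{1-\eta})$. No further assumption on that network is needed.

Now write the points of $D$ as $(x,t)$. Consider the Cauchy problem $u_t+\mathcal G(x,t,u,\nabla u,\nabla^2u)=0$ with initial value $\phi\in L^2$, and its PINN loss
$$
J(f)=\|f_t+\mathcal G(x,t,f,\nabla f,\nabla^2f)\|_{L^2(D)}^2+\|f(\cdot,0)-\phi\|_{L^2}^2.
$$
Assume that $\mathcal G$ is measurable, that $\mathcal G(\cdot,\cdot,0)\in L^2(D)$, and that for some $a$ and $k$,
$$
|\mathcal G(x,t,\xi)-\mathcal G(x,t,\xi')|\le a(1+|\xi|+|\xi'|)^k|\xi-\xi'|.
$$

**Corollary 8.** There are $K=K(d,L,N)$ and $K'=K'(d,L,N,a,k)$ such that, for all $\Lambda\ge1$, $0<\varepsilon\le1/2$ and $p\ge K'\log_2(\Lambda/\varepsilon)$,
$$
\min_{g\in\mathcal N_p(2L+3,K)}J(g)^{1/2}\le\inf\big\{J(f)^{1/2}:f\in\mathcal N(L,N),\ \|f\|_{C^3(D)}\le\Lambda\big\}+\varepsilon.
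$$

**Proof.** If $\|f\|_{C^3}\le\Lambda$ and $\|g-f\|_{C^2}\le1$, the triangle inequality gives $J(g)^{1/2}-J(f)^{1/2}\lesssim\Lambda^k\|g-f\|_{C^2}$. Apply Theorem 7 with $s=2$, $q=\infty$, $u=f$, and an accuracy equal to a small multiple of $\varepsilon\Lambda^{-k-1}$. ∎

## 5 The Burgers Example

We illustrate the results on the test problem of Wang et al. (2024),
$$
u_t-uu_x=\mu u_{xx},\qquad u(x,0)=\sin(\pi x/2),
$$
with viscosity $0\le\mu\le1$, observed on $[-1,1]\times[0,1]$. An affine change of variables maps this window to $D$.

**Fitting the solution.** The maximum principle gives $|u|\le1$, also for the entropy solution at $\mu=0$. Theorem 6(b) therefore applies with the same constants for all viscosities. The shock may send the optimal weights to infinity, but the excess error of the enlarged architecture at $p$ bits is still at most $2^{-cp}$.

**Minimizing the residual.** For $\mu>0$, rescaling space and time by $\mu$ and using parabolic regularity gives $\|u\|_{C^3}=O(\mu^{-3})$. By Corollary 8, $O(\log(1/(\mu\varepsilon)))$ bits match the loss of every network of the given size that obeys a bound of the same order. The thickness of the shock enters the required precision only through its logarithm.

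## 6 Conclusion

Unbounded weights give a sigmoid network of fixed size no approximation power that a larger fixed network cannot recover at logarithmic precision. This holds in $L^2$ for all bounded targets, and for PINN losses under a polynomial regularity bound. The result has two limitations. The proof is by compactness, so it gives no value for the width $K$ or the rate $c$, and no guarantee for a particular floating-point format. It also does not show that gradient descent finds the low-precision network. Explicit bounds and a corresponding result for training remain open.
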